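# A Short Proof for Best Arm Identification in Sample-path Correlated Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Prakash, Karamchandani and Moharir, which bounds the sample complexity of an elimination policy for bandits whose binary rewards are ordered on every sample path. The theorem cannot be proved as printed: we show that no policy meets its guarantee on all instances. We give a short proof of a corrected version, using one random walk per suboptimal arm and a double counting argument. For costs in $[0,1]$, it yields the printed bound for the unchanged policy, with the printed constants, unless the smallest gap is exponentially small in $K/\delta$. Here $K$ is the number of arms and $\delta$ is the error probability. If the confidence intervals are widened slightly after exponentially many rounds, the same proof covers every instance.**

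## I. Introduction

In fixed confidence best arm identification, an agent samples $K$ arms until it can name the best one with probability at least $1-\delta$. Prakash, Karamchandani and Moharir [1] study a model with known costs in which a costlier arm never earns less than a cheaper one in the same round. Their policy combines successive elimination [2] with a binary search inside each round. Their main result [1, Theorem 3] asserts that the policy is correct with probability at least $1-\delta$, and that with probability at least $1-\delta$ its number of samples satisfies

$$\kappa^S\le \frac{8\ln(K/\delta)}{\Delta_{(2)}^2}+\sum_{i=1}^{\gamma-1}\frac{8\ln(K/\delta)}{\Delta_{(2^i)}^2},\qquad \gamma=\lceil\log_2(K+1)\rceil, \tag{1}$$

where $\Delta_{(m)}$ is the utility gap of the $m$-th best arm.

The proof in [1] works on the event that every sample mean is within $\sqrt{\ln(K/\delta)/(2t)}$ of its expectation in all rounds $t$. By the law of the iterated logarithm, this event has probability zero as soon as one reward is non-constant. The routine repair is a weighted union bound over rounds, as in [2]. It changes the policy and adds a multiple of $\ln(1/\Delta)$ to each logarithm, so it does not give (1). We know of no other proof of (1).

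Our argument uses the ordering of the rewards in the concentration step as well as in the binary search. The difference of two ordered binary rewards lies in an interval of length one, so it concentrates as well as a single reward. The policy nevertheless allows it two confidence radii, and this slack pays for uniformity over time.

The tools are classical. Closest to this argument, [3] analyzes elimination through pairwise differences of simultaneously sampled rewards. Applying a maximal inequality on geometric blocks of time is the standard device behind the law of the iterated logarithm; see [4] for its use in bandits. The obstruction at small gaps is due to Farrell [5], and our proof of it adapts the change of measure across scales of Chen and Li [6].

### A. Our Contributions

1) *The printed statement is false.* For $K=2$ and any $\delta\le1/8$, no policy has the guarantee asserted in [1] on all instances (Theorem 1). We therefore do not prove that statement at its literal strength. Theorem 1 is not used in the other proofs.

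2) *A short proof of the corrected statement.* A single one-sided inequality gives both correctness and all elimination times (Theorem 2). Double counting then gives the sample bound (Theorem 3), without the division into phases and the telescoping sum of [1]. Both theorems hold for every instance, and the only outside result they use is Hoeffding's maximal inequality.

3) *Recovery of the printed bound.* For costs in $[0,1]$, the unchanged policy of [1] satisfies (1) unless $\Delta_{(2)}$ is exponentially small in $K/\delta$ (Corollary 1). For the values $K=33$ and $\delta=0.01$ simulated in [1], this covers all $\Delta_{(2)}\ge10^{-142}$.

## II. Problem setup

The model is that of [1]. There are $K\ge2$ arms with known costs $0<c_1<\dots<c_K$. The reward vectors $R^t\in\{0,1\}^K$, $t\ge1$, are i.i.d. and satisfy $R_1^t\le\dots\le R_K^t$. Write $r_i=\mathbb E[R_i^t]$ and $\mu_i=r_i-c_i$. Let $(m)$ be the arm with the $m$-th largest utility $\mu_i$, and assume that the best arm $i^\star=(1)$ is unique. Put $\Delta_i=\mu_{i^\star}-\mu_i$ and $\Delta_{\min}=\Delta_{(2)}$. For all arms and rounds, observed or not, define

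$$\hat\mu_i(t)=\frac1t\sum_{s=1}^tR_i^s-c_i .$$

There are two observation models.

(i) *Full information feedback*: round $t$ reveals $R^t$. The number of rounds used is $\tau^F$.

(ii) *Sequential multi-arm feedback*: in round $t$ the agent adaptively reads one or more coordinates of $R^t$. The total number of coordinates read is $\kappa^S$.

Throughout, $\delta\in(0,1)$ and $L=\ln(K/\delta)$.

We use Hoeffding's maximal inequality [7]. If $S_t$ are the partial sums of i.i.d. centered variables with values in an interval of length one, then for real $n\ge1$ and $x>0$,

$$\mathbb P\Big(\max_{t\le n}S_t\ge x\Big)\le e^{-2x^2/n}. \tag{2}$$

This is Doob's inequality for $e^{\lambda S_t}$ with $\lambda=4x/n$, combined with Hoeffding's bound $\mathbb E[e^{\lambda S_t}]\le e^{t\lambda^2/8}$.

## III. Results

### A. Full information feedback

We start with the lower bound that makes a correction necessary.

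**Theorem 1:** Let $C\ge1$ and $M=\lceil100e^{4C}\rceil$. For every policy there is a two-arm instance with costs $(1/4,3/4)$ and $\Delta_{\min}\ge(20\sqrt C)^{-M}$ on which

$$\mathbb P\big(\tau^F\le C/\Delta_{\min}^2\text{ and the output is }i^\star\big)<3/4 .$$

*Proof:* For $|\theta|<1/2$, let $P_\theta$ be the law of the run when $r_1=1/4-\theta/2$ and $r_2=3/4+\theta/2$, so that $\mu_2-\mu_1=\theta$. Under $P_0$, the likelihood ratio of one round equals $1+2\theta$ or $1-2\theta$, each with probability $1/2$. The likelihood ratio of $n$ rounds thus has mean one and variance $(1+4\theta^2)^n-1$. By Cauchy–Schwarz, any event $E$ decided by round $n$ satisfies

$$P_\theta(E)\le P_0(E)+\sqrt{(e^{4n\theta^2}-1)\,P_0(E)}. \tag{3}$$

Set $\theta_k=(20\sqrt C)^{-k}$ and $T_k=C/\theta_k^2$. The events $E_k=\{T_{k-1}<\tau^F\le T_k\}$, $1\le k\le M$, are disjoint, so we can fix $k$ with $P_0(E_k)\le1/M$. For one of the two arms $a$, the event $F=\{\tau^F\le T_{k-1}\text{ and the output is }a\}$ has $P_0(F)\le1/2$.

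Choose $\theta=\pm\theta_k$ so that $a$ is the best arm. The event in the theorem is then contained in $F\cup E_k$. Since $4T_{k-1}\theta^2=0.01$ and $4T_k\theta^2=4C$, inequality (3) gives

$$P_\theta(F)+P_\theta(E_k)\le\frac12+\sqrt{\frac{e^{0.01}-1}{2}}+\frac1M+\sqrt{\frac{e^{4C}}M}<0.58+0.01+0.1<\frac34 .\qquad\blacksquare$$

A sequential policy can be run under full information, and it uses at most $\kappa^S$ rounds. For $K=2$ and $\delta\le1/8$, [1, Theorem 3] would therefore give a correct answer within $16L/\Delta_{\min}^2$ rounds with probability at least $1-2\delta\ge3/4$. Theorem 1 with $C=16L$ rules this out for every policy, on an instance with

$$\ln(1/\Delta_{\min})\le\lceil100(2/\delta)^{64}\rceil\ln(80\sqrt L)\le(2/\delta)^{67}. \tag{4}$$

We now turn to the upper bound. Define

$$L_t=\ln\max\{K/\delta,\ 2+5\ln t\},\qquad n(\Delta)=\min\{t\in\mathbb Z_{\ge1}:\ t\Delta^2\ge7L_t\}.$$

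For $\Delta>0$, the function $n(\Delta)$ is finite and nonincreasing.

---

**Algorithm 1: Successive elimination**

Start with $\mathcal A_1=\{1,\dots,K\}$. For $t=1,2,\dots$:

1. Obtain $R_i^t$ and update $\hat\mu_i(t)$ for every $i\in\mathcal A_t$.
2. Form $\mathcal A_{t+1}$ by removing from $\mathcal A_t$ every $j$ with $\max_{i\in\mathcal A_t}\hat\mu_i(t)-\hat\mu_j(t)>\sqrt{2L_t/t}$.
3. If one arm remains, output it and stop.

---

The policy of [1] is Algorithm 1 with $L$ in place of $L_t$, since step 2 then compares confidence intervals of radius $\sqrt{L/(2t)}$. The two policies agree in all rounds $t\le e^{(K/\delta-2)/5}$.

**Theorem 2:** On every instance, with probability at least $1-\delta$, Algorithm 1 never removes $i^\star$ and removes each $j\ne i^\star$ by the end of round $n(\Delta_j)$.

*Proof:* We claim that, with probability at least $1-\delta$,

$$\hat\mu_{i^\star}(t)-\hat\mu_j(t)>\Delta_j-\sqrt{1.5\,L_t/t}\qquad\text{for all }j\ne i^\star\text{ and }t\ge1. \tag{5}$$

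This suffices. The right side always exceeds $-\sqrt{2L_t/t}$, so $i^\star$ is never removed. At $t=n(\Delta_j)$ it exceeds $\sqrt{2L_t/t}$, because $\sqrt7-\sqrt{1.5}>\sqrt2$. Hence $j$ is removed in that round if it is still active.

To prove the claim, fix $j\neq i^\star$. The difference $R_j^t-R_{i^\star}^t$ lies in $\{0,1\}$ if $j>i^\star$ and in $\{-1,0\}$ if $j<i^\star$. So (2) applies to the centered walk

$$S_t=t\big(\hat\mu_j(t)-\hat\mu_{i^\star}(t)+\Delta_j\big).$$

For $k\ge1$, let $y_k=\max\{K/\delta,2k\}$. In the block of rounds $1.5^{k-1}\le t<1.5^k$ we have $L_t\ge\ln y_k$, since $5\ln1.5>2$. A violation of (5) by arm $j$ in this block forces $S_t\ge\sqrt{1.5^k\ln y_k}$ for some $t\le1.5^k$. By (2), this has probability at most $y_k^{-2}$. Finally,

$$\sum_{k\ge1}y_k^{-2}\le\int_0^\infty\frac{dx}{\max\{K/\delta,2x\}^2}=\frac\delta K ,$$

and a union bound over $j$ proves the claim. ∎

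### B. Sequential multi-arm feedback

The rewards of $m$ active arms form one of $m+1$ monotone patterns. As in [1], step 1 is carried out by binary search, which finds the pattern with at most $\lceil\log_2(m+1)\rceil$ samples. The active sets are then the same as under full information.

**Theorem 3:** On every instance, with probability at least $1-\delta$, Algorithm 1 with binary search outputs $i^\star$ and

$$\kappa^S\le n(\Delta_{(2)})+\sum_{i=1}^{\gamma-1}n(\Delta_{(2^i)}).$$

*Proof:* The number $\lceil\log_2(m+1)\rceil$ counts the integers $i\ge0$ with $2^i\le m$. Exchanging the order of summation gives

$$\kappa^S\le\sum_{i=0}^{\gamma-1}\#\{\text{rounds played with at least }2^i\text{ active arms}\}.$$

Any $m\ge2$ arms include one with gap at least $\Delta_{(m)}$. On the event of Theorem 2, the output is $i^\star$ and at most $n(\Delta_{(m)})$ rounds have $m$ or more active arms. Apply this with $m=2^i$ for $i\ge1$. For $i=0$ apply it with $m=2$, since every round played has at least two active arms. ∎

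The printed statement follows whenever the run ends before the two policies differ.

**Corollary 1:** Let $N=\lceil7L/\Delta_{\min}^2\rceil$ and suppose that

$$2+5\ln N\le K/\delta. \tag{6}$$

Then, with probability at least $1-\delta$, the unchanged policy [1, Algorithm 2] outputs $i^\star$ and

$$\kappa^S\le\Big\lceil\frac{7L}{\Delta_{(2)}^2}\Big\rceil+\sum_{i=1}^{\gamma-1}\Big\lceil\frac{7L}{\Delta_{(2^i)}^2}\Big\rceil .$$

This implies (1) if all gaps are at most $\sqrt L$, and in particular if the costs lie in $[0,1]$.

*Proof:* By (6), $L_t=L$ for $t\le N$, so $n(\Delta_j)=\lceil7L/\Delta_j^2\rceil\le N$ for $j\ne i^\star$. On the event of Theorem 2, Algorithm 1 stops by round $N$. The two policies then have the same run, and the bound of Theorem 3 applies. To get (1), use $\lceil7x\rceil\le8x$ for $x\ge1$.

If the costs lie in $[0,1]$, then $r_{i^\star}-r_j$ and $c_{i^\star}-c_j$ lie both in $[0,1]$ or both in $[-1,0]$, so $\Delta_j\le1$. In that case $N\ge5$, and (6) gives $L>1$. ∎

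Some rounding is unavoidable for unbounded costs: when $K=2$ and $c_2$ is large, the right side of (1) is less than one sample. Also, (4) shows that a hypothesis of the form $\ln(1/\Delta_{\min})\le\mathrm{poly}(K/\delta)$, such as (6), is the best possible in general, up to the choice of polynomial.

When (6) fails, Algorithm 1 pays only an iterated logarithm.

**Corollary 2:** If all gaps are at most one, then with probability at least $1-\delta$, Algorithm 1 with binary search outputs $i^\star$ and satisfies (1) with $K/\delta$ replaced, in the term with gap $\Delta$, by

$$y=\max\{K/\delta,\ 40+20\ln(1/\Delta)\}.$$

*Proof:* Let $t=\lceil7\ln y/\Delta^2\rceil\le8\ln y/\Delta^2$. For $y\ge40$ we have $2+5\ln(8\ln y)\le y/2$, since this holds at $40$ and the left side has the smaller derivative. Also $10\ln(1/\Delta)\le y/2$. Adding the two inequalities gives $2+5\ln t\le y$. Hence $L_t\le\ln y$ and $n(\Delta)\le t$, and Theorem 3 finishes the proof. ∎

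*Remark:* Finer blocks allow (6) in Corollary 1 to be weakened to $4+16L\ln N\le(K/\delta)^3$. For the unchanged policy, the elimination argument needs only two properties of the walk $S_t$ of each arm $j\ne i^\star$:

- $S_t<\sqrt{2Lt}$ for all $t\le N$. Cover these rounds by at most $1+4L\ln N$ blocks of ratio $\eta=e^{1/(4L)}$. By (2), each block fails with probability at most $e^{-4L/\eta}\le e(\delta/K)^4$.
- $S_t<\sqrt{1.5Lt}$ at $t=\lceil7L/\Delta_j^2\rceil$. By (2), this fails with probability at most $(\delta/K)^3\le\delta/(4K)$.

Under the weaker hypothesis, the total failure probability per arm is at most $(e+1)\delta/(4K)<\delta/K$. The counting in Theorem 3 is unchanged.

## References

[1] R. Sri Prakash, N. Karamchandani, and S. Moharir, "Best arm identification in sample-path correlated bandits," IEEE conference publication, 2022.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

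[3] E. M. Saad, G. Blanchard, and N. Verzelen, "Covariance adaptive best arm identification," in *Advances in Neural Information Processing Systems*, 2023. arXiv:2306.02630.

[4] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "lil' UCB: An optimal exploration algorithm for multi-armed bandits," in *Conference on Learning Theory*, 2014. arXiv:1312.7308.

[5] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *The Annals of Mathematical Statistics*, vol. 35, no. 1, pp. 36–72, 1964.

[6] L. Chen and J. Li, "On the optimal sample complexity for best arm identification," arXiv:1511.03774, 2015.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
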